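# Strong Reachability with Sparse Inputs: A Sharp Threshold at the Normal Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongly reachable set of a discrete-time linear system consists of the states that can be reached from rest while the output stays at zero. Poe, Mallada and Vidal introduced this set for inputs with at most $s$ nonzero entries per step, and stated that it is always a finite union of subspaces. We show that the validity of this statement is governed by the normal rank $r$ of the transfer matrix. If $s>r$, the set is a finite union of subspaces, it is attained within $n$ steps for a system with $n$ states, and a Hautus-type test decides whether it is the whole state space. For every pair $1\le s\le r$, the set can instead be a countably infinite union of lines. Whether it is such a union or the whole space is then undecidable, already for rational systems with four states, $r$ outputs and an unrestricted number of inputs. As a consequence, left invertibility for periodic sparse supports of all periods is undecidable, although left invertibility for arbitrary sparse supports is decidable.

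## I. Introduction

An input can move the state of a system without leaving a trace in its output. The states that can be reached in this way describe what an attacker can do before being detected, and what a controller can do without disturbing a regulated variable. For linear systems they form the strongly reachable subspace. Together with the weakly unobservable subspace, it underlies the geometric theory of inversion [2], which complements the rank tests of Sain and Massey [3].

In many applications only a few input channels can be active at once, although the active channels may change over time; see [4] for a survey. Without a constraint on the output, this restriction is well understood. Joseph and Murthy [5] gave a Hautus-type test for sparse controllability and showed that $n$ steps suffice. Later work treats a prescribed final output [6] and the construction of actuator schedules, in part by matroid methods [7], [8]. These results do not constrain the output along the way.

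Poe, Mallada and Vidal [1] brought sparse inputs into the geometric theory. They defined the weakly unobservable set $\mathcal V(s)$ and the strongly reachable set $\mathcal T(s)$ for $s$-sparse inputs, and proved that $\mathcal V(s)$ is a finite union of subspaces. Their Proposition 2 asserts the same for $\mathcal T(s)$, with the proof omitted as analogous. They also ask for bounds on the number $\tau_s$ of steps needed to attain $\mathcal T(s)$.

The analogy is incomplete: $\mathcal V(s)$ is the limit of a decreasing chain, whereas $\mathcal T(s)$ is the limit of an increasing one, which need not stop. We therefore ask *how many active channels guarantee that $\mathcal T(s)$ has a finite description*. The answer is one more than the normal rank $r$ of the transfer matrix. We prove the following.

1. For $s>r$, the set $\mathcal T(s)$ is a finite union of subspaces and $\tau_s\le n$. It is obtained from the classical strongly reachable subspace by fewer than $n/(s-r)$ steps of the recursion in [1].
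2. For $s>r$, a test on the Rosenbrock matrix decides whether $\mathcal T(s)=\mathbb R^n$. The test of [5] is the case of a zero output map.
3. For every $1\le s\le r$, finiteness of $\mathcal T(s)$, membership in it, and equality with $\mathbb R^n$ are undecidable for rational systems with four states and $r$ outputs. This includes one output and one active channel.
4. For every $s\ge1$, it is undecidable whether a rational system with four states and $2s$ outputs is left invertible for $s$-sparse periodic supports of every period.

Two lines of earlier work are close to the negative results. Fijalkow et al. [9] proved that reachability is undecidable when the controls range over a finite union of *affine* subspaces. Here the control set is the set of sparse vectors, and the difficulty comes from the output constraint. Zero-reachability problems for matrix products are also undecidable [10], as was recently shown even in dimension two [11]. Those results do not apply directly: with one output, our transition matrices must agree on a hyperplane, and nothing restricts the order in which they are used.

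## II. Preliminaries

Section II-A fixes notation, Section II-B recalls a property of the normal rank, and Section II-C defines the sets under study.

### A. Notation

We write $[\![N]\!]=\{0,\dots,N-1\}$. Vectors are bold. Thus $\mathbf x_k$ is a state at time $k$, while $x_1,\dots,x_n$ are the coordinates of $\mathbf x$. The standard basis vectors are $\mathbf e_i$.

The family of sets of at most $s$ input channels is $\Delta_s$, and $B_S$ is the submatrix of $B$ with columns in $S$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. An input sequence is $s$-sparse if each of its terms is.

### B. Linear Systems

We consider real systems $\Sigma=(A,B,C,D)$,
$$\mathbf x_{k+1}=A\mathbf x_k+B\mathbf u_k,\qquad \mathbf y_k=C\mathbf x_k+D\mathbf u_k,$$
with $n\ge1$ states, $m$ inputs and $p$ outputs. The block Toeplitz matrix $\Gamma_N$ maps the first $N$ inputs to the first $N$ outputs when $\mathbf x_0=0$. We set $\operatorname{rank}\Gamma_0=0$.

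The *normal rank* $r$ is the rank over $\mathbb R(z)$ of $G(z)=D+C(zI-A)^{-1}B$. It satisfies $\operatorname{rank}D\le r\le p$. The next fact is classical (compare [3]).

**Lemma 1.** *There is a set $S$ of $r$ channels such that every output produced from rest is also produced by an input supported on $S$. Moreover, $\operatorname{rank}\Gamma_{N+1}-\operatorname{rank}\Gamma_N\le r$ for all $N$.*

*Proof.* The case $r=0$ is immediate. Otherwise fix $r$ independent rows of $G$. Among the nonzero $r\times r$ minors in these rows, choose one for which the numerator degree minus the denominator degree is largest. Let $S$ be its set of columns. Then $G=G_SQ$, and $Q$ is proper by Cramer's rule. Filtering an input by $Q$ proves the first claim.

Consequently $\Gamma_N$ has the same rank as its submatrix on the channels in $S$. Passing from $N$ to $N+1$ pads this submatrix with zero rows and adds $r$ columns. ∎

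### C. Strongly Reachable Sets

An input is *silent* if it produces zero output from $\mathbf x_0=0$.

**Definition 1 ([1]).** The set $\mathcal T_N(s)$ consists of the final states of silent $s$-sparse inputs of length $N$, and $\mathcal T(s)=\bigcup_N\mathcal T_N(s)$. The index $\tau_s$ is the least $N$ with $\mathcal T_N(s)=\mathcal T(s)$. We put $\tau_s=\infty$ if there is none.

Define the monotone set map
$$g_s(\mathcal A)=\{A\mathbf x+B\mathbf u:\ \mathbf x\in\mathcal A,\ \mathbf u\text{ is $s$-sparse},\ C\mathbf x+D\mathbf u=0\}.$$
The sets $\mathcal T_N(s)=g_s^N(\{0\})$ increase with $N$, and they stay constant once two consecutive ones agree. Also $g_s(\mathcal T(s))=\mathcal T(s)$.

A *finite subspace arrangement* is a finite union of subspaces. Each $\mathcal T_N(s)$ is one, with a subspace for each sequence of supports. A subspace of $\mathbb R^n$ covered by countably many subspaces lies in one of them. Hence $\mathcal T(s)$ is a finite arrangement if and only if $\tau_s<\infty$.

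The choice $s=m$ gives the classical theory.

**Theorem 1 ([2, Ch. 8]).** *The set $\mathcal T(m)$ is a subspace and $\tau_m\le n$. It equals $\mathbb R^n$ if and only if*
$$\operatorname{rank}\begin{bmatrix}A-zI&B\\ C&D\end{bmatrix}=n+\operatorname{rank}\begin{bmatrix}C&D\end{bmatrix}\quad\text{for all }z\in\mathbb C.\tag{1}$$

## III. Sparsity Above the Normal Rank

Throughout this section $s>r$, and
$$q=\left\lceil \frac{n}{s-r}\right\rceil-1 .$$

**Theorem 2.** *If $s>r$, then $\mathcal T(s)$ is a finite subspace arrangement, and*
$$\mathcal T(s)=g_s^{\,q}(\mathcal T(m)),\qquad \tau_s\le\min\{n,\ \tau_m+q\}.$$

The proof finds sets of times at which the sparsity constraint can be dropped without changing what the inputs can do. The theorem follows from Propositions 2 and 3.

### A. Replacing Inputs by Sparse Inputs

We record the past outputs together with the state. Consider the vector space of pairs $(Y,\mathbf x)$, where $Y$ is a finitely supported sequence in $\mathbb R^p$, listed with the most recent output first. Define linear maps
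$$Z(Y,\mathbf x)=\big((C\mathbf x,Y),\,A\mathbf x\big),\qquad H\mathbf u=\big((D\mathbf u,0,0,\dots),\,B\mathbf u\big).$$
One step of $\Sigma$ sends a record $\xi$ to $Z\xi+H\mathbf u$. An input applied $a$ steps before the last one has *age* $a$, and it contributes $Z^aH\mathbf u$ to the final record.

For a finite set $K$ of ages, put
$$E_K=\Big\{\sum_{a\in K}Z^aH\mathbf u^{(a)}:\ \mathbf u^{(a)}\in\mathbb R^m\Big\},\qquad \rho(K)=\dim E_K .$$
Let $E_K(s)$ be the subset in which every $\mathbf u^{(a)}$ is $s$-sparse. Then $\mathbf x\in\mathcal T_N(s)$ if and only if $(0,\mathbf x)\in E_{[\![N]\!]}(s)$. Projecting onto the outputs gives
$$\rho([\![N]\!])=\operatorname{rank}\Gamma_N+\dim\mathcal T_N(m).\tag{2}$$

**Definition 2.** A finite set $K$ of ages is *free* if $E_K(s)=E_K$.

We use Rado's theorem in the following form, a case of matroid intersection [12], [13]. Given finite families of vectors $(\mathcal G_a)_{a\in K}$, the largest size of a linearly independent selection with at most $s$ vectors from each family is
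$$\min_{K'\subseteq K}\Big(\dim\operatorname{span}\bigcup_{a\in K'}\mathcal G_a+s\,|K\setminus K'|\Big).\tag{3}$$

**Lemma 2.** *Let $\varphi(K)=\rho(K)-s|K|$.*

1. *If $\varphi(K)\le\varphi(K')$ for all $K'\subseteq K$, then $K$ is free.*
2. *If $K$ and $K'$ are free, so are $K+1$ and $K\cup K'$.*

*Proof.* Let $\mathcal G_a$ consist of the vectors $Z^aH\mathbf e_i$. Under the hypothesis of (1), the minimum in (3) is $\rho(K)$. So $E_K$ has a basis with at most $s$ vectors of each age, and $K$ is free.

For (2), applying $Z$ to $E_K(s)=E_K$ shows that $K+1$ is free. For the union, absorb the terms with ages in $K\cap K'$ into $E_K$:
$$E_{K\cup K'}=E_K+E_{K'}(s)=E_K+E_{K'\setminus K}(s)=E_K(s)+E_{K'\setminus K}(s)=E_{K\cup K'}(s).\qquad∎$$

**Proposition 1.** *There is $j\le q$ such that, for every $L\ge1$, some free set $K$ satisfies*
$$\{j,\dots,j+L-1\}\subseteq K\subseteq\{j,\dots,q+L-1\}.$$

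*Proof.* By (2) and Lemma 1,
$$\varphi([\![q+1]\!])\le n-(s-r)(q+1)\le0=\varphi(\emptyset).$$
Hence some nonempty $K_0$ minimizes $\varphi$ over the subsets of $[\![q+1]\!]$. By Lemma 2, both $K_0$ and $K=\bigcup_{i\in[\![L]\!]}(K_0+i)$ are free. Take $j=\min K_0$. ∎

In words, take any input of length $L$ and pad it with $q-j$ zeros before and $j$ zeros after. Some $s$-sparse input of the same total length has the same outputs and the same final state. The overhead $q$ does not depend on $L$.

### B. Geometric Characterization

**Proposition 2.** $\mathcal T(s)=g_s^{\,q}(\mathcal T(m))=\mathcal T_{\tau_m+q}(s)$.

*Proof.* If $\tau_m=0$, all three sets are $\{0\}$. Otherwise take $j$ and $K$ from Proposition 1 with $L=\tau_m$.

A state $\mathbf x\in g_s^j(\mathcal T(m))$ is reached silently by $\tau_m$ unrestricted steps followed by $j$ sparse ones. Since $K$ is free and disjoint from $[\![j]\!]$,
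$$(0,\mathbf x)\in E_K+E_{[\![j]\!]}(s)=E_{K\cup[\![j]\!]}(s)\subseteq E_{[\![\tau_m+q]\!]}(s).$$
Using also $g_s(\mathcal T(m))\subseteq\mathcal T(m)$ and $j\le q$, we obtain
$$\mathcal T(s)=g_s^{\,q}(\mathcal T(s))\subseteq g_s^{\,q}(\mathcal T(m))\subseteq g_s^{\,j}(\mathcal T(m))\subseteq\mathcal T_{\tau_m+q}(s)\subseteq\mathcal T(s).\qquad∎$$

Thus imposing sparsity at all times gives the same set as imposing it only in the last $q$ steps.

### C. A Rank-Based Bound on the Index

The classical bound $\tau_m\le n$ holds because a chain of subspaces can grow at most $n$ times. For arrangements we use the quantity (3) in place of dimension.

**Proposition 3.** $\tau_s\le n$.

*Proof.* Put
$$\beta_N=\min_{K\subseteq[\![N]\!]}\big(\rho(K)+s(N-|K|)\big).$$
The integers $\beta_N-\operatorname{rank}\Gamma_N$ start at $0$ and, by (2), never exceed $n$. So for some $N\le n$,
$$\beta_{N+1}-\beta_N\le\delta:=\operatorname{rank}\Gamma_{N+1}-\operatorname{rank}\Gamma_N\le r<s .$$
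Let $K^+$ attain $\beta_{N+1}$. If $N\notin K^+$, then $\beta_{N+1}\ge\beta_N+s$, which is impossible. Hence $K^+=K\cup\{N\}$ with $K\subseteq[\![N]\!]$.

The natural map $E_{K^+}/E_K\to E_{[\![N+1]\!]}/E_{[\![N]\!]}$ is onto, because $E_{\{N\}}$ spans both quotients. Therefore
$$\begin{aligned}\delta&\ge\beta_{N+1}-\beta_N\ \ge\ \rho(K^+)-\rho(K)\ \ge\ \rho([\![N+1]\!])-\rho([\![N]\!])\\&=\delta+\dim\mathcal T_{N+1}(m)-\dim\mathcal T_N(m)\ \ge\ \delta .\end{aligned}$$
Every inequality is an equality, which has three consequences:

- The set $K$ attains $\beta_N$, so it is free by Lemma 2.
- The map of quotients is injective, so $E_{K^+}\cap E_{[\![N]\!]}=E_K$.
- $\mathcal T_{N+1}(m)=\mathcal T_N(m)$.

Now let $\mathbf x\in\mathcal T_{N+1}(s)$. Write $(0,\mathbf x)=\xi+\eta$ with $\xi\in E_{K^+}$ and $\eta\in E_{[\![N]\!]\setminus K}(s)$. Since $\mathbf x\in\mathcal T_N(m)$, both $(0,\mathbf x)$ and $\eta$ lie in $E_{[\![N]\!]}$. Hence $\xi\in E_K=E_K(s)$, and $\mathbf x\in\mathcal T_N(s)$. ∎

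### D. Spectral Characterization

Let $g_S$ be defined as $g_s$, but with $\mathbf u$ supported on the fixed set $S$.

**Proposition 4.** *Let $s>r$. Then $\mathcal T(s)=\mathcal T(m)$ if and only if $g_S(\mathcal T(m))=\mathcal T(m)$ for some $S\in\Delta_s$. In particular, $\mathcal T(s)=\mathbb R^n$ if and only if (1) holds and*
$$\operatorname{rank}\begin{bmatrix}A&B_S\\ C&D_S\end{bmatrix}=n+\operatorname{rank}\begin{bmatrix}C&D_S\end{bmatrix}\quad\text{for some }S\in\Delta_s.\tag{4}$$
*If $D=0$, condition (4) may be replaced by $s\ge n-\dim(A\ker C)$.*

*Proof.* By Proposition 2 and the identity $g_s(\mathcal T(s))=\mathcal T(s)$, we have $\mathcal T(s)=\mathcal T(m)$ exactly when $g_s$ fixes $\mathcal T(m)$. The set $g_s(\mathcal T(m))$ is the union of the finitely many subspaces $g_S(\mathcal T(m))\subseteq\mathcal T(m)$. It equals $\mathcal T(m)$ exactly when one of them does.

Condition (4) says that $g_S(\mathbb R^n)=\mathbb R^n$. If $D=0$, this reads $A\ker C+\operatorname{im}B_S=\mathbb R^n$. By (1) at $z=0$, it holds when $S$ contains all channels. The smallest such $S$ then has $n-\dim(A\ker C)$ elements. ∎

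For fixed $s>r$ and rational data, both equalities can be tested in polynomial time: compute $\mathcal T(m)=\mathcal T_n(m)$ by linear algebra and inspect $O(m^s)$ supports. For $C=0$ and $D=0$, the test becomes controllability together with $s\ge n-\operatorname{rank}A$, which is [5, Theorem 1].

The index bound in Theorem 2 is attained for all $n$ and all $s>r$. Take $A=I$, $C=0$, an $r\times(n+r)$ Vandermonde matrix $D$ with distinct nodes, and a matrix $B$ mapping $\ker D$ onto $\mathbb R^n$. Then $\tau_m=1$, and $\mathcal T(s)=\mathbb R^n$ by Proposition 4. For each sequence of supports, a step adds at most $s-r$ dimensions. Hence $\tau_s=\lceil n/(s-r)\rceil=\tau_m+q$, which equals $n$ when $s=r+1$.

## IV. Sparsity at or Below the Normal Rank

An instance of Post's correspondence problem (PCP) is a list $(w_j,w'_j)_{j=1}^k$ of pairs of nonempty words over $\{1,2\}$. For a nonempty index word $\pi=j_1\cdots j_N$, put $w_\pi=w_{j_1}\cdots w_{j_N}$, and define $w'_\pi$ likewise. A *solution* is a word $\pi$ with $w_\pi=w'_\pi$. The existence of a solution is undecidable [14].

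**Theorem 3.** *Fix $1\le s\le r$. From a PCP instance one can compute a rational system with $n=4$, $p=\operatorname{rank}D=r$ and $\mathcal T(m)=\mathbb R^4$, such that:*

1. *If the instance has a solution, then $\mathcal T(s)=\mathbb R^4$, and some nonzero silent $s$-sparse input ends at the state $0$.*
2. *Otherwise, $\mathcal T(s)$ is a countably infinite union of lines. Along every silent $s$-sparse input, $x_1\ne0$ at all times after the first nonzero input.*

It suffices to treat $r=s$. For larger $r$, add $r-s$ channels that do not act on the state, each copied to a new output of its own. Silent inputs vanish on these channels.

### A. Reduction to a Switched System

Let
$$A\mathbf x=(x_2,x_3,x_4,0),\qquad C\mathbf x=x_1\mathbf e_s\in\mathbb R^s,\qquad\mathcal H=\{\mathbf x:x_1=0\}.$$
The input channels are divided into disjoint *groups* of size $s$. There are $k+4$ *injection groups* and $2k^2+3k$ *instruction groups*.

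**Lemma 3.** *One can compute $D\in\mathbb Q^{s\times m}$ of rank $s$ and, for each set $S$ of $s$ channels, a rational vector $\boldsymbol\omega_S$ with support exactly $S$, such that:*

1. *$D\boldsymbol\omega_S=0$ if $S$ is an injection group, and $D\boldsymbol\omega_S=-\mathbf e_s$ otherwise.*
2. *Every $s$-sparse $\mathbf u$ with $D\mathbf u\in\mathbb R\mathbf e_s$ is a multiple of some $\boldsymbol\omega_S$.*
3. *The vectors of the groups are independent, and their span contains no other $\boldsymbol\omega_S$.*

*Proof.* Let the first $s-1$ rows of $D$ form a Vandermonde matrix with distinct rational nodes. Any $s-1$ of its columns are independent. Its kernel vectors supported in $S$ therefore form a line, spanned by a rational $\boldsymbol\omega_S$ with support exactly $S$. This gives (2).

Claim (3) holds because the groups are disjoint, so the support of any combination of their vectors is a union of groups. By (3), we can choose a rational last row that vanishes on $\boldsymbol\omega_S$ exactly for the injection groups. This row is independent of the others. Rescaling the $\boldsymbol\omega_S$ gives (1). ∎

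By Lemma 3, the steps with $s$-sparse input and zero output are exactly the following:

- **Moves:** $\mathbf x\mapsto F_S\mathbf x:=A\mathbf x+x_1B\boldsymbol\omega_S$, for any state $\mathbf x$ and any $s$-set $S$ that is not an injection group.
- **Injections:** $\mathbf x\mapsto A\mathbf x+\theta B\boldsymbol\omega_S$, for $\mathbf x\in\mathcal H$, $\theta\in\mathbb R$ and an injection group $S$.

After a first injection, a second one is possible only if moves bring the state back to $\mathcal H$. We choose $B$ so that this requires a PCP solution.

### B. Encoding the Correspondence Problem

Following Paterson [10], we encode words by integers. Let $[w]$ be the integer with base-3 digits $w$. This encoding is injective on words over $\{1,2\}$. Put $P_j=3^{|w_j|}$ and $P'_j=3^{|w'_j|}$.

Moves can be applied in any order, and for $s\ge2$ there are moves that mix several groups. To control them, we store each number with a tag equal to the number times a key, in the manner of linear authentication codes [15]. A move with the wrong key will send the state into an invariant set disjoint from $\mathcal H$. That set is defined by an $\ell$-adic absolute value, as in ping-pong arguments [16].

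The instruction groups are named $\mathrm{mul}_{ij}$, $\mathrm{mul}'_{ij}$, $\mathrm{add}_j$, $\mathrm{test}_i$ and $\mathrm{test}'_i$, for $1\le i,j\le k$. Their keys are $\mu_i$, $\mu'_i$, $\mu_0$, $\mu_i$ and $\mu'_i$, respectively. The parameters are chosen in four steps.

**Step 1: the keys.** Let $\mathcal F$ consist of the pairs $(2,\mu_0)$, $(-1,\mu_0)$, $(0,\mu_0)$ and, for $1\le j,h\le k$ with $j\ne h$, the pairs
$$\big(P_j+1-P_h,\ \mu_jP_j+\mu_h(1-P_h)\big),\qquad\big(P'_j+1-P'_h,\ \mu'_jP'_j+\mu'_h(1-P'_h)\big).\tag{5}$$
Choose the $2k+1$ keys to be distinct nonzero integers such that $t\ne\mu v$ for every $(v,t)\in\mathcal F$ and every key $\mu$.

This is possible because each $t-\mu v$ is a nonzero linear form in the keys. For the first pair in (5), the form is $P_j(\mu_j-\mu)+(1-P_h)(\mu_h-\mu)$, with $P_j\neq0$ and $1-P_h\ne0$. The second pair is similar, and the remaining cases are immediate.

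**Step 2: keys for the other moves.** Choose a rational row vector $\lambda$, and put $\kappa_S=\lambda\boldsymbol\omega_S$, so that:

- $\kappa_S=0$ for injection groups, and $\kappa_S$ is the assigned key for instruction groups;
- for every other $S$, the number $\kappa_S$ is nonzero, is not a key from Step 1, and satisfies $t\ne\kappa_Sv$ for all $(v,t)\in\mathcal F$.

By Lemma 3(3), the first requirement defines a nonempty affine space, and the second removes finitely many hyperplanes from it. Also fix rational rows $\boldsymbol\omega_T^*$, one for each group $T$, that are dual to the group vectors.

**Step 3: the prime.** Choose a prime $\ell$ exceeding the absolute values of all numerators and denominators of
$$\boldsymbol\omega_T^*\boldsymbol\omega_S,\qquad\kappa_S,\qquad\kappa_S-\kappa_{S'},\qquad v,\qquad\kappa_Sv-t\qquad\big((v,t)\in\mathcal F\big).$$
None of these numbers depends on $\ell$. Let $|\cdot|_\ell$ be the $\ell$-adic absolute value, with $|\ell|_\ell=1/\ell$. Each nonzero number in the list is a *unit*, meaning that its $\ell$-adic absolute value is $1$.

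**Step 4: the matrix $B$.** For $\mathbf v,\mathbf t\in\mathbb Q^3$, define
$$X(\mathbf v,\mathbf t)=(v_1,v_2,v_3,0)-\ell^{-1}(0,t_1,t_2,t_3).$$
We regard $(\mathbf v,\mathbf t)$ as a queue of three *cells* $(v_i,t_i)$, each with a value and a tag. The first cell is the *head*. Its value is the first coordinate of the state.

For an index word $\pi$ ending in $i$, put
$$\alpha_\pi=1+2\ell[w_\pi],\qquad\alpha'_\pi=1+\ell[w'_\pi],\qquad\mathbf b_\pi=X\big((\alpha_\pi,\alpha'_\pi,1),\,(\mu_i\alpha_\pi,\mu'_i\alpha'_\pi,\mu_0)\big).$$
With $c_j=1-P_j+2\ell[w_j]$ and $c'_j=1-P'_j+\ell[w'_j]$, we have
$$\alpha_{\pi j}=P_j\alpha_\pi+c_j,\qquad\alpha'_{\pi j}=P'_j\alpha'_\pi+c'_j .$$

Assign integer vectors $\mathbf v_S,\mathbf t_S$ to the instruction groups as follows.

| $S$ | $\kappa_S$ | $\mathbf v_S$ | $\mathbf t_S$ |
|---|---|---|---|
| $\mathrm{mul}_{ij}$ | $\mu_i$ | $(0,0,P_j)$ | $(0,0,\mu_jP_j)$ |
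| $\mathrm{mul}'_{ij}$ | $\mu'_i$ | $(0,0,P'_j)$ | $(0,0,\mu'_jP'_j)$ |
| $\mathrm{add}_j$ | $\mu_0$ | $(c_j,c'_j,1)$ | $(\mu_jc_j,\mu'_jc'_j,\mu_0)$ |
| $\mathrm{test}_i$ | $\mu_i$ | $(0,1,0)$ | $(0,0,1)$ |
| $\mathrm{test}'_i$ | $\mu'_i$ | $(-2,0,0)$ | $(0,0,1)$ |

For the injection groups, choose integer vectors so that $X(\mathbf v_S,\mathbf t_S)$ runs through
$$\mathbf b_1,\dots,\mathbf b_k,\qquad\mathbf e_1,\qquad(1,\varepsilon,0,-1)\quad(\varepsilon=-1,0,1).\tag{6}$$
Finally, set
$$B=\ell^{-1}\mathbf e_1\lambda+\sum_{\text{groups }T}X(\mathbf v_T,\mathbf t_T)\,\boldsymbol\omega_T^* .$$

The injected vectors $B\boldsymbol\omega_S$ are then those in (6). For every move,
$$B\boldsymbol\omega_S=\ell^{-1}\kappa_S\mathbf e_1+X(\mathbf v_S,\mathbf t_S),$$
where $\kappa_S$ is a unit and $(\mathbf v_S,\mathbf t_S)=\sum_T(\boldsymbol\omega_T^*\boldsymbol\omega_S)(\mathbf v_T,\mathbf t_T)$ has entries with $|\cdot|_\ell\le1$. Writing $\sigma\mathbf v=(v_2,v_3,0)$, direct substitution gives
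$$F_SX(\mathbf v,\mathbf t)=\ell^{-1}(\kappa_Sv_1-t_1)\,\mathbf e_1+X(\sigma\mathbf v+v_1\mathbf v_S,\ \sigma\mathbf t+v_1\mathbf t_S).\tag{7}$$

### C. Returning to the Hyperplane

Define the *trap*
$$\mathcal P=\{\mathbf x\in\mathbb Q^4:\ x_1\ne0,\ |x_1|_\ell\ge|x_i|_\ell\text{ for all }i\}.$$
An integer cell $(v,t)$ is *valid with key $\mu$* if $v\equiv1\pmod\ell$ and $t=\mu v$, where $\mu$ is a key from Step 1. It is *forged* if it is congruent modulo $\ell$ to a pair in $\mathcal F$.

**Lemma 4.** *Every move maps $\mathcal P$ into itself. For integer $\mathbf v,\mathbf t$, the state $F_SX(\mathbf v,\mathbf t)$ lies in $\mathcal P$ if the head is forged, or if it is valid with a key other than $\kappa_S$.*

*Proof.* All absolute values here are $\ell$-adic. The first coordinate of $B\boldsymbol\omega_S$ has absolute value $\ell$, and the others have absolute value at most $\ell$. For $\mathbf x\in\mathcal P$, the ultrametric inequality shows that the first coordinate of $F_S\mathbf x$ has absolute value $\ell|x_1|_\ell$ and that no other is larger.

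In both cases of the second claim, $\kappa_Sv_1-t_1$ is a unit by Steps 1–3. The first coordinate in (7) then has absolute value $\ell$, and no other is larger. ∎

**Lemma 5.** *If the instance has no solution, no sequence of moves takes a vector in (6) into $\mathcal H$. If it has a solution, then $F\mathbf b_j\in\mathcal H$ for some $j$ and some invertible product $F$ of moves.*

*Proof.* The last four vectors in (6) lie in $\mathcal P$, which is invariant and disjoint from $\mathcal H$. It remains to follow the moves from $\mathbf b_j$ for as long as they avoid $\mathcal P$. By Lemma 4, a forged head admits no such move. A valid head admits only instructions with its key, and for these the first term of (7) vanishes.

Start from $\mathbf b_\pi$, with $\pi$ ending in $i$, and write $\alpha=\alpha_\pi$ and $\alpha'=\alpha'_\pi$. The first move is $\mathrm{mul}_{ij}$ or $\mathrm{test}_i$. Either makes $(\alpha',\mu'_i\alpha')$ the head, so the second move is $\mathrm{mul}'_{ij'}$ or $\mathrm{test}'_i$. After these two moves the head has tag $\mu_0$.

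*Case 1: at least one move was a test.* The head has value
$$1+\alpha,\qquad1-2\alpha',\qquad\text{or}\qquad1+\alpha-2\alpha'=2\ell\big([w_\pi]-[w'_\pi]\big).$$
These values are congruent to $2$, $-1$ and $0$. The head is therefore forged, and the next move enters $\mathcal P$. The value is zero exactly when both moves were tests and $\pi$ is a solution.

*Case 2: both moves were multiplications.* The head is $(1,\mu_0)$, so the third move is some $\mathrm{add}_h$. The cells become
$$(P_j\alpha+c_h,\ \mu_jP_j\alpha+\mu_hc_h),\qquad(P'_{j'}\alpha'+c'_h,\ \mu'_{j'}P'_{j'}\alpha'+\mu'_hc'_h),\qquad(1,\mu_0).$$
If $j=j'=h$, the state is $\mathbf b_{\pi h}$ and the analysis repeats.

If $j\ne h$, the head is forged by (5). If $j=h\ne j'$, the head is valid with key $\mu_h$ and the second cell is forged. Every instruction with key $\mu_h$ then brings that cell to the head unchanged. These forged cells have nonzero values, because the first entries in (5) are odd and hence are units by Step 3. In both situations the state enters $\mathcal P$ without visiting $\mathcal H$.

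This proves the first claim. Given a solution $\pi$ beginning with $j$, use Case 2 repeatedly to pass from $\mathbf b_j$ to $\mathbf b_\pi$, and then apply both tests. For an instruction $S$, the determinant of $F_S$ is, up to sign, the last coordinate of $B\boldsymbol\omega_S$. This coordinate is nonzero by the table, so the product is invertible. ∎

### D. From One Return to the Whole Space

*Proof of Theorem 3.* Identify $\mathcal H$ with $\mathbb R^3$ by writing its points as $(0,\xi_1,\xi_2,\xi_3)$. Injecting $-\xi_1(1,\varepsilon,0,-1)$ acts on $\mathcal H$ as
$$(\xi_1,\xi_2,\xi_3)\mapsto(\xi_2-\varepsilon\xi_1,\ \xi_3,\ \xi_1).\tag{8}$$
For $\varepsilon=0$ this is a cyclic permutation of order three. The semigroup generated by the maps (8) therefore contains the elementary operations $\xi_2\mapsto\xi_2\pm\xi_1$ and their cyclic conjugates. Commutators of these give the remaining elementary operations. So the semigroup contains $SL_3(\mathbb Z)$, which acts transitively on the rational subspaces of $\mathcal H$ of each dimension.

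The subspace $\mathcal T(m)$ contains the vectors (6), and hence $\mathbf e_1$ and $\mathbf e_2$. By (8) it also contains $\mathbf e_3$ and $\mathbf e_4$. Thus $\mathcal T(m)=\mathbb R^4$.

Suppose that there is no solution. The first nonzero input is an injection, and by Lemma 5 the state never returns to $\mathcal H$. Hence $\mathcal T(s)$ is the union of the countably many lines $\mathbb RF\mathbf b$, where $\mathbf b$ is in (6) and $F$ is a product of moves. The vectors $\mathbf b_\pi$ have a common nonzero last coordinate and unbounded first coordinates, so infinitely many of these lines are distinct. This proves (2).

Suppose that there is a solution, and take $F$ and $\mathbf b_j$ from Lemma 5. The map $A$ sends $\mathcal H$ bijectively onto $\{x_4=0\}$, and $\mathbf b_j$ lies outside that hyperplane. We show by induction on $d\le3$ that $\mathcal T(s)$ contains every rational $d$-dimensional subspace of $\mathcal H$. This is clear for $d=0$.

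Assume the claim for some $d\le2$. The requirement $FA\mathbf x\in\mathcal H$ is a single rational linear equation. So there is a rational $d$-dimensional subspace $W\subseteq\mathcal H$ with $FAW\subseteq\mathcal H$. Injecting multiples of $\mathbf b_j$ and then applying $F$ gives
$$F(AW+\mathbb R\mathbf b_j)\subseteq\mathcal T(s)\cap\mathcal H .$$
This subspace is rational and has dimension $d+1$. The maps (8) carry it to every other such subspace of $\mathcal H$, which completes the induction.

Therefore $\mathcal H\subseteq\mathcal T(s)$, and one more injection gives $\mathbb R^4=A\mathcal H+\mathbb R\mathbf b_j\subseteq\mathcal T(s)$. Finally, reaching $\mathbf e_2$ and then injecting $-\mathbf e_1$ returns the state to $0$. ∎

### E. Undecidable Problems

**Corollary 1.** *Fix $1\le s\le r$. For rational systems with four states, $r$ outputs and normal rank $r$, each of the following properties is undecidable:*

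1. *$\mathcal T(s)$ is a finite subspace arrangement;*
2. *$\mathcal T(s)=\mathbb R^4$;*
3. *$\mathbf e_2\in\mathcal T(s)$.*

*Moreover, no total computable function of the system bounds $\tau_s$ whenever $\tau_s$ is finite.*

*Proof.* For the systems of Theorem 3, each property is equivalent to solvability of the instance. A computable bound $N$ would let us decide solvability by testing whether $\mathbf e_2\in\mathcal T_N(s)$. ∎

Following [1], let $\mathcal U_\tau(s)$ be the set of inputs for which there are $S_0,\dots,S_{\tau-1}\in\Delta_s$ with each $\mathbf u_i$ supported on $S_{i\bmod\tau}$. The system is *left $\mathcal U_\tau(s)$-invertible* if distinct inputs in this class give distinct outputs from rest. It is *left $s$-sparse invertible* if the same holds for all $s$-sparse inputs. The first property is decidable for each fixed $\tau$ by [1, Proposition 5]. The second is decidable by [1, Propositions 1 and 3]. The next result concerns a property that lies between them.

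**Corollary 2.** *Fix $s\ge1$. It is undecidable whether a rational system with four states and $2s$ outputs is left $\mathcal U_\tau(s)$-invertible for every $\tau$.*

*Proof.* We claim that invertibility fails for some $\tau$ exactly when some nonzero silent $2s$-sparse input ends at the state $0$. The result then follows from Theorem 3 with sparsity and normal rank both equal to $2s$.

Given such an input of length $\tau$, extend it by zeros and write it as a difference of two $s$-sparse inputs that vanish from time $\tau$ on. Both lie in $\mathcal U_\tau(s)$, and their outputs agree.

Conversely, let $\mathbf u\neq0$ be the difference of two inputs in $\mathcal U_\tau(s)$ with the same output. It is silent and is supported on a $\tau$-periodic pattern in $\Delta_{2s}$. After deleting initial zero periods, we may assume that it is nonzero in its first period.

Its states $\mathbf x_\tau,\mathbf x_{2\tau},\dots$ satisfy a linear relation $\sum_{i=1}^Na_i\mathbf x_{i\tau}=0$ with $a_N\ne0$. Delay $\mathbf u$ by $(N-i)\tau$ steps, multiply by $a_i$, and sum over $i$. The result is silent, follows the same pattern, is nonzero in its first period, and has state $0$ at time $N\tau$. ∎

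## V. Example: An Actuator Attack Hidden by Sensor Attacks

Finiteness already fails with two states. Consider
$$A=\begin{bmatrix}1&0\\0&2\end{bmatrix},\quad B=\begin{bmatrix}1&0&0\\1&0&0\end{bmatrix},\quad C=\begin{bmatrix}1&0\\1&0\end{bmatrix},\quad D=\begin{bmatrix}0&1&0\\0&0&1\end{bmatrix}.$$
Channel 1 attacks the actuator. Channels 2 and 3 corrupt two sensors that both measure $x_1$. The normal rank is $r=2$.

### A. The Threshold

If $x_1=0$, zero output forces $u_2=u_3=0$ and leaves $u_1$ free. If $x_1\ne0$, it forces $u_2=u_3=-x_1$. With $s=2$, hiding the first attack therefore uses the whole budget forever, and
$$\mathcal T(2)=\bigcup_{i\ge0}\mathbb R\,(1,2^i),\qquad\text{while}\qquad\mathcal T(3)=\mathbb R^2 .$$
This is a counterexample to [1, Proposition 2]. Conditions (1) and (4) both hold for $s=2$, with $S=\{2,3\}$. So Proposition 4 does not extend to $s=r$ either.

### B. Periodic and General Invertibility

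The hidden attack is a nonzero silent $2$-sparse input of infinite length, so the system is not left $1$-sparse invertible. The state never returns to $0$ after an attack. By the proof of Corollary 2, the system is left $\mathcal U_\tau(1)$-invertible for every $\tau$.

The example also affects the spectral test of [1, Proposition 6]. That test looks for a nontrivial sparse trajectory with zero output, with $\mathbf x_0$ in a component of $\mathcal T(2)$ and $\mathbf x_\tau=z\mathbf x_0$. Here $(1,2^i)$ is carried to $(1,2^{i+\tau})$, and no nonzero input leads from $0$ back to $0$. So no such trajectory exists, even over $\mathbb C$. Applied to all components and all periods, the test would accept a system that is not invertible.

## VI. Discussion

### A. Consequences for Left Invertibility

The geometric and rank characterizations in [1, Propositions 3 and 4] do not use finiteness of $\mathcal T(2s)$. In fact, if a system is left $s$-sparse invertible with delay $d$, every silent $2s$-sparse input vanishes except in its last $d$ steps. Hence $\tau_{2s}\le d$, and $\mathcal T(2s)$ can fail to be a finite arrangement only for systems that are not left $s$-sparse invertible.

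### B. Failure of Duality

Classically, the weakly unobservable and strongly reachable subspaces are dual to each other [2]. Their sparse versions have different thresholds. Recall that $\mathcal V(s)$ is the set of initial states from which an $s$-sparse input keeps the output at zero forever. By Lemma 1, any input can be replaced by one on $r$ fixed channels without changing the output. Thus $\mathcal V(s)=\mathcal V(m)$ for all $s\ge r$. At $s=r\ge1$, the set $\mathcal V(s)$ is the classical subspace, while membership in $\mathcal T(s)$ is undecidable.

### C. Systems Without Feedthrough

The systems of Theorem 3 have $D\ne0$. Storing the output in $r$ extra states and reporting it one step later gives $D=0$ and preserves the normal rank. The new strongly reachable set is
$$\{(A\mathbf x+B\mathbf u,\ C\mathbf x+D\mathbf u):\ \mathbf x\in\mathcal T(s),\ \mathbf u\text{ is $s$-sparse}\}.$$
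Its intersection with $\mathbb R^4\times\{0\}$ is $\mathcal T(s)\times\{0\}$, so it is a finite arrangement exactly when $\mathcal T(s)$ is. For $1\le s\le r$, finiteness and membership therefore remain undecidable with $D=0$ and $n=4+r$.

### D. Smaller Systems

Our reduction uses four states and a number of channels that grows with the PCP instance. We have not determined whether two or three states suffice, or how few channels are enough.

## VII. Conclusions

The normal rank marks the exact range in which the strongly reachable set with sparse inputs is guaranteed to be a finite subspace arrangement. For $s>r$, the set has a short recursive description, the classical horizon $n$ suffices, and a Rosenbrock test decides whether every state is reached. For each $1\le s\le r$, finiteness can fail, and the basic questions about the set are undecidable in dimension four.
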